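# Minimizing a Sum of *p* Products of Linear Costs on an Acyclic Network: Matching Quasi-Polynomial Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of minimizing a linear function plus a sum of $p$ products of two linear functions over the unit flows of an uncapacitated acyclic network with $n$ nodes. The problem can be solved exactly in time $n^{O(p\log n)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the order of this exponent is optimal for every fixed $p$, even for planar networks with positive costs. In particular, under this hypothesis, finding a path that minimizes the product of two positive costs takes time $n^{\Theta(\log n)}$. The same lower bound holds for the mean–standard deviation shortest path problem.

**Key words.** Multiplicative programming, global optimization, minimum product path, parametric shortest path, Exponential Time Hypothesis.

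## 1. Introduction

We are concerned with the exact solution of the problem

$$
(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x)\\ \text{subject to}& x\in X,\end{array}\right. \tag{1.1}
$$

where $g,f_i,g_i$ are linear functions with integer coefficients. The set $X$ consists of the flows of value one from $s$ to $t$ in an acyclic network with $n$ nodes, no capacities and no parallel arcs. Its vertices are the $s$–$t$ paths. When $p=1$, $g=0$ and the costs are positive, $f$ is quasi-concave and (P) is the *minimum product path problem*.

Konno, Kuno and Yajima [11] studied (1.1) with convex factors over an arbitrary compact convex set. They reduced it to a concave program in $2p$ variables, and observed that the number of subproblems grows sharply with $p$ but slowly with the size of the instance. This raises the question whether small $p$ allows exact solution in polynomial time. For general polytopes, Matsui [13], building on Pardalos and Vavasis [18], showed that a single product is already NP-hard.

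On networks the question has been harder to settle. Polynomial algorithms are known for special cases [12], and approximation schemes are known for positive costs [7, 10, 15]. Gusfield [8] proved that a parametric shortest path problem has $n^{O(\log n)}$ breakpoints. Hence the minimum product path problem is solvable in quasi-polynomial time, and is unlikely to be NP-hard. The breakpoint bound is tight [3, 16], even in planar networks [6], but this restricts only those algorithms that visit all breakpoints. To our knowledge, neither a polynomial algorithm nor a hardness result has been available. The same is true of the closely related mean–standard deviation path problem [2, 17].

We show that the exponent has order $p\log n$:

(a) Problem (P) can be solved in time $n^{O(p\log n)}$ times a polynomial in the input length.

(b) Under the Exponential Time Hypothesis (ETH), there is an absolute constant $\delta>0$ such that, for every fixed $p$, the first factor cannot be replaced by $n^{\delta p\log n}$. This holds even if the network is planar, $g=0$, and all other costs are positive.

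ETH asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. Logarithms are to base 2.

The main result is (b). Its proof borrows three ideas: a threefold recursion on layered networks [3, 16], the removal of crossings by costs convex in the slope [6], and the use of a linear function minus a square as a consistency test [13, 18]. The new ingredient is a network in which $n^{\Omega(\log n)}$ paths have cost vectors lying *exactly on one parabola*, while all other paths lie above it. Each path on the parabola encodes a list of integers and displays every subset sum of that list at some layer. Deleting nodes therefore imposes constraints on the list.

Section 2 constructs the parabola. Section 3 gives the reduction and proves (b). Section 4 gives the algorithm for (a). Section 5 treats undirected graphs, other objective functions, and assignments.

## 2. Sequences Whose Costs Lie on a Parabola

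Fix positive integers $K$ and $Z$, and let

$$B=32Z,\qquad h_k=4B^{K-k},\quad k=0,\dots,K. \tag{2.1}$$

If $u\ne u'$ belong to $\{-Z,\dots,Z\}^k$ and first differ in position $l$, then

$$\Big|\sum_{j=1}^k h_j(u_j-u_j')\Big|\ \ge\ h_l\Big(1-\frac{2Z}{B-1}\Big)\ \ge\ \frac{29}{31}\,h_k. \tag{2.2}$$

### 2.1. REGULAR SEQUENCES AND THEIR COSTS

We consider sequences of length $3^k$ with entries in $\{0,\dots,Z\}$. Positions are numbered from zero. Let $w(a)$ be the sequence with the single entry $a$, and define by concatenation

$$w(a;u_1,\dots,u_k)=\big(w(a;u'),\ w(a+u_k;u'),\ w(a;u')\big),\qquad u'=(u_1,\dots,u_{k-1}).$$

A sequence of this form is called *regular*, with *base* $a$ and *digits* $u_1,\dots,u_k$. Its entry in position $\sum_j e_j3^{j-1}$, where $e_j\in\{0,1,2\}$, is

$$a+\sum_{j:\,e_j=1}u_j. \tag{2.3}$$

In particular, its first and last entries equal $a$. Its digits are uniquely determined and lie in $\{-Z,\dots,Z\}$.

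For a parameter $\gamma$, we define two functions $\xi_k^\gamma,\eta_k^\gamma$ on all sequences of length $3^k$. For $k=0$, let

$$\xi_0^\gamma(z)=\gamma z,\qquad \eta_0^\gamma(z)=\gamma^2z^2.$$

For $k\ge1$, split $z$ into thirds $z^0,z^1,z^2$. Let $a_\nu$ and $b_\nu$ be the first and last entries of $z^\nu$. Put

$$\alpha=2\gamma-2h_k,\qquad \beta=2h_k,$$

and let

$$\xi_k^\gamma(z)=\tfrac14\xi_{k-1}^\alpha(z^0)+\tfrac12\xi_{k-1}^\beta(z^1)+\tfrac14\xi_{k-1}^\alpha(z^2), \tag{2.4}$$

$$\eta_k^\gamma(z)=\tfrac14\eta_{k-1}^\alpha(z^0)+\tfrac12\eta_{k-1}^\beta(z^1)+\tfrac14\eta_{k-1}^\alpha(z^2)-C, \tag{2.5}$$

$$C=\tfrac18(\alpha b_0-\beta a_1)^2+\tfrac18(\beta b_1-\alpha a_2)^2. \tag{2.6}$$

We call $\eta_k^\gamma(z)-\xi_k^\gamma(z)^2$ the *defect* of $z$.

**THEOREM 2.1.** *Let $0\le k\le K$ and $|\gamma|\le h_k/2$. If $z=w(a;u_1,\dots,u_k)$, then its defect is zero and*

$$\xi_k^\gamma(z)=\gamma a+\sum_{j=1}^k h_ju_j. \tag{2.7}$$

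*If $z$ is not regular, then its defect is at least $h_k^2/16$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. For $k\ge1$ we have $-3h_k\le\alpha\le-h_k$. Thus $|\alpha|,|\beta|\le h_{k-1}/2$, and the induction hypothesis applies to the thirds. Also,

$$0\le C\le\tfrac{25}{4}Z^2h_k^2. \tag{2.8}$$

Let $y_0,y_1,y_2$ be the three values of $\xi_{k-1}$ in (2.4), and let $\Delta_0,\Delta_1,\Delta_2\ge0$ be the corresponding defects. By the formula for a weighted variance, the defect of $z$ is

$$\Delta=\tfrac14\Delta_0+\tfrac12\Delta_1+\tfrac14\Delta_2+\tfrac18(y_0-y_1)^2+\tfrac18(y_1-y_2)^2+\tfrac1{16}(y_0-y_2)^2-C. \tag{2.9}$$

*Case 1: some third is not regular.* Then $z$ is not regular, and

$$\Delta\ge \tfrac1{64}h_{k-1}^2-C\ge\big(16-\tfrac{25}{4}\big)Z^2h_k^2\ge h_k^2.$$

*Case 2: the thirds are regular, but two consecutive ones have different digits.* Again $z$ is not regular. By (2.2) and (2.7), the two corresponding values $y_\nu$ differ by at least

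$$\tfrac{29}{31}h_{k-1}-5Zh_k\ge24Zh_k.$$

Hence $\Delta\ge72Z^2h_k^2-C\ge h_k^2$.

*Case 3: the thirds are regular with common digits $u_1,\dots,u_{k-1}$.* Let $\tau=\sum_{j<k}h_ju_j$. Then $b_\nu=a_\nu$ and

$$y_0=\tau+\alpha a_0,\qquad y_1=\tau+\beta a_1,\qquad y_2=\tau+\alpha a_2.$$

The term $C$ cancels the first two squares in (2.9), so that

$$\Delta=\alpha^2(a_0-a_2)^2/16.$$

If $a_0\ne a_2$, then $z$ is not regular and $\Delta\ge h_k^2/16$. Otherwise $z$ is regular with base $a=a_0$ and last digit $u_k=a_1-a$. In that case $\Delta=0$, and

$$\xi_k^\gamma(z)=\tau+\tfrac12\alpha a+\tfrac12\beta(a+u_k)=\gamma a+\tau+h_ku_k.\qquad\square$$

From now on let $m=3^K$, $\xi=\xi_K^0$ and $\eta=\eta_K^0$. Since $h_K=4$, every irregular sequence has defect at least 1. On regular sequences, $\xi$ depends only on the digits. By (2.2), different digits give values of $\xi$ at distance greater than 2.

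The next lemma allows these functions to be realized as arc costs.

**LEMMA 2.2.** *We have*

$$\xi(z)=\sum_{\nu=0}^{m-1}d_\nu z_\nu,\qquad \eta(z)=\sum_{\nu=0}^{m-1}c_\nu z_\nu^2+\sum_{\nu=0}^{m-2}\kappa_\nu(z_{\nu+1}-z_\nu)^2, \tag{2.10}$$

*with $\kappa_\nu\ge0$. The coefficients are rational numbers of $O(K\log B)$ bits, computable in time polynomial in $m$ and $\log B$.*

*Proof.* Each square in (2.6) involves two adjacent entries. Since $\alpha\beta<0$,

$$-(\alpha a-\beta b)^2=|\alpha\beta|(a-b)^2-(\alpha^2+|\alpha\beta|)a^2-(\beta^2+|\alpha\beta|)b^2.$$

Expanding the recursion gives (2.10). Every parameter that occurs is an integer of absolute value at most $3h_1$, and all denominators divide $8^K$. □

### 2.2. NUMERICAL EXAMPLE

For $K=1$ we have $\alpha=-8$ and $\beta=8$. Then

$$\xi=4z_1-2z_0-2z_2,\qquad \eta=8(z_1-z_0)^2+8(z_2-z_1)^2,\qquad \eta-\xi^2=4(z_0-z_2)^2.$$

Thus the defect compares two entries that never occur in a common term of $\eta$. For $K=2$, the sequences with first entry zero and defect zero are

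$$(0,\ u_1,\ 0,\ u_2,\ u_1+u_2,\ u_2,\ 0,\ u_1,\ 0).$$

Restricting the middle entry imposes a joint constraint on $u_1$ and $u_2$.

## 3. Reduction of a Clique Problem into a Multiplicative Program

Let $H$ be a graph on $\{1,\dots,D\}$ whose vertices are partitioned into $pK$ nonempty classes $V_{ik}$ $(i=1,\dots,p;\ k=1,\dots,K)$. A *full clique* is a clique with one vertex in each class. We reduce the existence of a full clique to (P).

Let

$$\sigma(r)=(2D+1)r^2+r,\qquad Z=2K\sigma(D).$$

For vertices $r,r'$, division of $\sigma(r)+\sigma(r')$ by $2D+1$ gives the quotient $r^2+r'^2$ and the remainder $r+r'$. Hence this sum determines the unordered pair $\{r,r'\}$.

### 3.1. LAYERS AND FRAMES

We arrange

$$L=pm+\binom p2m^2$$

layers in a row. Each layer $\nu$ will receive a height $z_\nu\in\{0,\dots,Z\}$.

A *frame* is a list of $m$ intervals of layers, each beginning immediately after the preceding one ends. Let $a_\nu$ and $b_\nu$ be the heights at the first and last layers of its $\nu$th interval. The costs of the frame $F$ are

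$$\xi_F=\sum_\nu d_\nu a_\nu,\qquad \eta_F=\sum_\nu c_\nu a_\nu^2+\sum_\nu\kappa_\nu(a_{\nu+1}-b_\nu)^2. \tag{3.1}$$

The *trace* of $F$ is $(a_0,\dots,a_{m-1})$. The frame is *closed* if $a_\nu=b_\nu$ for all $\nu$. The costs of a closed frame are the values of $\xi$ and $\eta$ on its trace.

The row is divided into sections, which carry frames of colors $1,\dots,p$.

- For each $i$ there is a section $S_i$ of $m$ layers. Its individual layers form a frame of color $i$.
- For each $i<j$ there is a section $S_{ij}$, consisting of $m$ blocks of $m$ layers. The individual layers of each block form a frame of color $i$. The blocks themselves form a frame of color $j$.

When $p=1$ there is just one section and one frame.

A height sequence is *admissible* if it satisfies the following restrictions, where positions are counted from zero within each section.

1. The first and last layers of every section have height zero.
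2. Position $3^{k-1}$ of $S_i$ has height $\sigma(r)$ for some $r\in V_{ik}$.
3. Each position $3^{k-1}+3^{l-1}$ of $S_i$ with $k<l$, and each position $3^{k-1}+m3^{l-1}$ of $S_{ij}$, has height $\sigma(r)+\sigma(r')$ for some edge $rr'$ of $H$.

Here $k,l\in\{1,\dots,K\}$. Every restriction concerns a single layer. If some layer has no permitted height, there is no full clique, so we exclude this case.

Let $\xi_i$ and $\eta_i$ now denote the averages of $\xi_F$ and $\eta_F$ over the frames of color $i$, and put $\Delta_i=\eta_i-\xi_i^2$.

**LEMMA 3.1.** *If $H$ has a full clique, then some admissible sequence satisfies $\Delta_1=\dots=\Delta_p=0$. If it has none, then for every admissible sequence there is an index $j$ such that*

$$\Delta_1=\dots=\Delta_{j-1}=0,\qquad \Delta_j\ge1/L. \tag{3.2}$$

*Proof.* Call a color *coherent* if its frames are all closed and have regular traces with common digits.

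Suppose that all frames of color $j$ are closed. There are at most $L$ of them. The number $\Delta_j$ is the mean defect of their traces plus the variance of the numbers $\xi_F$. It vanishes if $j$ is coherent. Otherwise, by Theorem 2.1, some defect is at least 1 or two values $\xi_F$ differ by more than 2. Either event gives $\Delta_j\ge1/L$.

If all colors below $j$ are coherent, then all frames of color $j$ are closed. Indeed, each of their intervals is a single layer or a block carrying a regular sequence of a smaller color. Hence the first incoherent color, if there is one, satisfies (3.2).

Suppose that every color of an admissible sequence is coherent, and let $u_{i1},\dots,u_{iK}$ be the digits of color $i$. By (2.3) and restrictions 1 and 2, we have $u_{ik}=\sigma(r_{ik})$ for some $r_{ik}\in V_{ik}$. The heights in restriction 3 are $u_{ik}+u_{il}$ and $u_{ik}+u_{jl}$, respectively. Each such sum determines its pair of vertices, so the $r_{ik}$ form a full clique.

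Conversely, given a full clique $\{r_{ik}\}$, let $u^i=(\sigma(r_{i1}),\dots,\sigma(r_{iK}))$. Place $w(0;u^i)$ on $S_i$ and $w(0;u^i,u^j)$ on $S_{ij}$. Every height is a sum of at most $2K$ digits, and therefore lies in $\{0,\dots,Z\}$. This sequence is admissible and all its colors are coherent. □

### 3.2. A PLANAR NETWORK

For every layer $\nu$ and permitted height $z$, place a node at the point $(\nu,z)$. The first and last layers have one node each, which we call $s$ and $t$. Join every two nodes in consecutive layers by a straight segment, and insert a node at each crossing. Direct all resulting arcs from left to right.

This network is planar and acyclic, and

$$L\le n\le2L(Z+1)^4. \tag{3.3}$$

Let $\lambda(e)$ be the horizontal length of an arc $e$, and let $\omega(e)$ be its slope. Every crossing has an abscissa with denominator at most $2Z$. Hence $\lambda(e)\ge1/(4Z^2)$.

We realize $\xi_i$ and $\eta_i$ as linear functions of the flow. A term depending on one height $z_\nu$ is charged to each arc leaving the corresponding node. Such terms vanish at $t$, whose height is zero. For a term $\kappa(z_{\nu+1}-z_\nu)^2$, we charge $\kappa\lambda(e)\omega(e)^2$ to every arc $e$ between layers $\nu$ and $\nu+1$.

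An $s$–$t$ path $x$ meets every layer once, and so determines an admissible sequence $z$. Its arcs between layers $\nu$ and $\nu+1$ satisfy

$$\sum\lambda(e)=1,\qquad \sum\lambda(e)\omega(e)=z_{\nu+1}-z_\nu.$$

Since every $\kappa$ is nonnegative, convexity of the square gives

$$\xi_i(x)=\xi_i(z),\qquad \eta_i(x)\ge\eta_i(z). \tag{3.4}$$

Moreover, every admissible $z$ is realized with equality by the path that runs straight between layers.

Choose an integer $U$ such that

$$U\ge4LZ^2,\qquad U\ge\sum_e\big(|\xi_i(e)|+|\eta_i(e)|\big),\quad i=1,\dots,p.$$

Since $D\ge pK$, Lemma 2.2 and (3.3) allow us to have

$$\log n=O(K+\log D),\qquad \log U=O\big(K(K+\log D)\big). \tag{3.5}$$

Put $M=2U^3$ and

$$\Phi(x)=\sum_{i=1}^pM^{p-i}\big(\eta_i(x)-\xi_i(x)^2\big). \tag{3.6}$$

**LEMMA 3.2.** *If $H$ has a full clique, then $\Phi(x)=0$ for some path $x$. Otherwise $\Phi(x)\ge2/U$ for all $x\in X$.*

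*Proof.* The first assertion follows from Lemma 3.1. For the second, $\Phi$ is concave, so its minimum is attained at a path. By (3.4), this path may be taken straight between layers. Let $j$ be as in (3.2). Since $|\Delta_i|\le2U^2$ and $1/L\ge4/U$,

$$\Phi(x)\ge M^{p-j}\Big(\frac4U-\frac{2U^2}{M-1}\Big)\ge\frac2U.\qquad\square$$

### 3.3. THE PRODUCTS

**THEOREM 3.3.** *From $H$ one can construct, in time polynomial in $3^K$ and $D$, an instance of* (P) *and a threshold such that the optimal value is below the threshold if and only if $H$ has a full clique. The network is planar, $n\ge3^K$, $\log n=O(K+\log D)$, and $g=0$. All coefficients of $f_i$ and $g_i$ are positive integers of $O(pK(K+\log D))$ bits.*

*Proof.* Let $\ell(e)=\lambda(e)/(L-1)$. Then $\ell(e)\ge1/U$, and $\ell(x)=1$ on $X$. Put $R=M^pU$ and define

$$f_i=M^{p-i}\Big(R\ell+\xi_i+\frac{\eta_i}{2R}\Big),\qquad g_i=R\ell-\xi_i+\frac{\eta_i}{2R}. \tag{3.7}$$

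Every arc cost is at least $M^p-U\ge1$. With $T=R^2\sum_iM^{p-i}$, we have on $X$

$$f(x)=T+\Phi(x)+\sum_{i=1}^pM^{p-i}\frac{\eta_i(x)^2}{4R^2}.$$

The last sum lies between 0 and $1/U$. By Lemma 3.2, the minimum is at most $T+1/U$ if there is a full clique, and at least $T+2/U$ otherwise.

To obtain integers, let $S=4U(T+1)$ and replace every arc cost $c$ by $\lceil Sc\rceil$. The new objective lies between $S^2f$ and $(S+1)^2f$. Since $(2S+1)(T+1)<S^2/U$, we have

$$(S+1)^2(T+1/U)<S^2(T+2/U).$$

The right-hand side is the required threshold. The size bounds follow from (3.3) and (3.5). □

### 3.4. THE LOWER BOUND

We use two standard results. Under ETH there is $\delta_0>0$ such that 3-colorability of graphs with $v$ vertices cannot be decided in time $O(2^{\delta_0v})$ [9]. Also, the full clique problem is W[1]-hard when parameterized by the number of classes [4].

**THEOREM 3.4.** *Assume ETH. There is $\delta>0$ such that, for every fixed $p\ge1$, no algorithm solves* (P) *in time $n^{\delta p\log n}$ times a polynomial in the input length. This holds even for planar networks with $g=0$ and positive integer costs of $O(p\log^2n)$ bits.*

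*Proof.* Given a graph with $v$ vertices, let $K=\lceil\sqrt{v/p}\,\rceil$. Partition its vertices into $pK$ blocks, possibly empty, of size at most $K$.

Form $H$ with one class for each block, consisting of the proper 3-colorings of that block. If a class is empty, reject. Join two colorings of different blocks if together they are proper. Then $H$ has a full clique exactly when the given graph is 3-colorable, and $D\le pK3^K$.

For fixed $p$ and large $v$, we have $p\le2^K$ and $pK^2\le4v$. Theorem 3.3 then gives

$$K\le\log n\le C_0K$$

for an absolute constant $C_0$. The costs have $O(p\log^2n)$ bits. The construction time and the input length are $2^{O(\sqrt v)}$.

The supposed algorithm would therefore decide 3-colorability in time

$$2^{4C_0^2\delta v+O(\sqrt v)}.$$

This is impossible for $\delta=\delta_0/(8C_0^2)$. □

**COROLLARY 3.5.** *The minimum product path problem in planar acyclic networks has no polynomial algorithm unless* FPT = W[1].

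*Proof.* Apply Theorem 3.3 with $p=1$. A polynomial algorithm would decide the full clique problem in time $2^{O(K)}D^{O(1)}$. □

## 4. An Exact Algorithm

We now show that the exponent in Theorem 3.4 has the correct order. In general (P) need not have an optimal vertex, so we search over faces of $X$. We generate them by parametric repeated squaring, an idea due to Gusfield [8] and Megiddo [14]. No sign condition on the costs is needed. We assume that $X$ is nonempty.

Let $d=2p+1$, and let

$$c(x)=(g(x),f_1(x),g_1(x),\dots,f_p(x),g_p(x)).$$

Then $f=q\circ c$ for a quadratic function $q$ on $\mathbb R^d$. For $\theta\in\mathbb R^d$, let $X(\theta)$ be the face of $X$ on which $\theta\cdot c(x)$ is minimal. It consists of the unit flows supported on $E(\theta)$, the set of arcs that lie on shortest $s$–$t$ paths for these costs.

Consider the following linear system in $x$ and node potentials $\pi$:

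$$x\in X(\theta),\qquad \frac{\partial f}{\partial x_e}(x)=\pi_v-\pi_u\quad\text{for all }e=(u,v)\in E(\theta). \tag{4.1}$$

**LEMMA 4.1.** *For each $\theta$, the function $f$ is constant on the solutions of* (4.1). *Every optimal solution of* (P) *solves* (4.1) *for some $\theta$ and $\pi$.*

*Proof.* If $x$ and $x'$ solve (4.1), then both $\nabla f(x)$ and $\nabla f(x')$ are orthogonal to $x'-x$. Since $f$ is quadratic,

$$f(x')-f(x)=\tfrac12\big(\nabla f(x)+\nabla f(x')\big)\cdot(x'-x)=0.$$

Let $x^*$ be optimal. The point $c(x^*)$ lies in the relative interior of a face of the polytope $c(X)$. This face equals $c(X(\theta))$ for some $\theta$, possibly zero. By optimality, $\nabla q(c(x^*))$ is orthogonal to the directions of this face. Hence all $s$–$t$ paths in $E(\theta)$ have the same length for the costs $\nabla f(x^*)$.

By appending a common path to $t$, we see that all paths in $E(\theta)$ from $s$ to a given node $v$ also have equal length. Take this length as $\pi_v$. □

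The algorithm maintains pairs $(\Gamma,A)$. Here $\Gamma\subset\mathbb R^d$ is a nonempty set defined by linear equations and strict linear inequalities, and $A$ is an $n\times n$ table with entries in $\mathbb Z^d\cup\{\infty\}$.

**ALGORITHM FACES**

*Step 0.* Start with $\Gamma=\mathbb R^d$. Let $A_{uu}=0$, let $A_{uv}$ be the cost vector of the arc $(u,v)$ if it exists, and let all other entries be $\infty$.

*Step 1.* For each current pair, partition $\Gamma$ according to the signs $(-,0,+)$ of all forms

$$\theta\cdot(A_{uw}+A_{wv}-A_{uw'}-A_{w'v})$$

whose four entries are finite.

*Step 2.* On each nonempty part, form a new table. Its $(u,v)$ entry is a finite vector $A_{uw}+A_{wv}$ whose product with $\theta$ is minimal throughout that part, or $\infty$ if there is no finite candidate.

*Step 3.* If fewer than $\lceil\log n\rceil$ rounds have been completed, return to Step 1.

*Step 4.* For one $\theta$ in each final part, find a solution of (4.1) if there is one. Output the solution with the least value of $f$. □

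**THEOREM 4.2.** *Algorithm FACES solves* (P) *exactly in time $n^{O(p\log n)}$ times a polynomial in the input length.*

*Proof.* After $k$ rounds the sets $\Gamma$ partition $\mathbb R^d$. By induction, for $\theta\in\Gamma$, the number $\theta\cdot A_{uv}$ is the least cost of a $u$–$v$ path with at most $2^k$ arcs.

Consequently, on a final part $\Gamma$ and for each $x\in X$, the linear function

$$\theta\mapsto\theta\cdot(c(x)-A_{st})$$

is nonnegative. Since $\Gamma$ is convex and relatively open, this function vanishes either everywhere or nowhere on $\Gamma$. Thus $X(\theta)$ is constant on $\Gamma$. Step 4 therefore examines every system (4.1), and correctness follows from Lemma 4.1.

A family of $h$ linear forms on $\mathbb R^d$ has at most

$$\sum_{j\le d}2^j\binom hj\le(2h+1)^d$$

sign vectors, by the usual induction on $h$ and $d$. We can list those occurring in $\Gamma$ by adding one form at a time and testing feasibility by linear programming. Since $h\le n^4$, there are at most $(2n^4+1)^{d\lceil\log n\rceil}$ final parts. Every finite table entry is the cost vector of a path, so all the linear programs have polynomial size. □

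## 5. Some Extensions

### 5.1. UNDIRECTED GRAPHS

The planarity of the construction yields a complete classification over minor-closed classes.

**THEOREM 5.1.** *Consider the minimum product path problem with positive integer costs on a minor-closed class of undirected graphs. If the class contains all planar graphs, then the lower bounds of Theorem 3.4 (with $p=1$) and Corollary 3.5 hold, under their respective hypotheses. Otherwise the problem can be solved in polynomial time.*

*Proof.* Take $p=1$ in Section 3 and ignore the directions of the arcs. An $s$–$t$ path that traverses an arc backwards has $\ell\ge1+2/U$. Both factors in (3.7) are then at least $R+2M-U\ge R+1$. Their product exceeds $T+2/U$, so such paths do not affect the reduction.

A minor-closed class that omits a planar graph has bounded treewidth [19]. On such graphs the parametric problem is solvable in polynomial time [5]. We recall the argument.

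Compute a binary tree decomposition of bounded width and depth $O(\log n)$ [1], and add $s,t$ to every bag. Use the costs $(1-\theta)f_1+\theta g_1$, where $0\le\theta\le1$. At each bag, store the distances between its vertices in the subgraph induced by that bag and its descendants.

On an interval where the children's tables are affine in $\theta$, each new entry is a minimum of boundedly many affine functions. The number of intervals thus grows by a bounded factor at each level, and is polynomial at the root. This gives a polynomial list containing a shortest path for every $\theta$.

Suppose that an optimal path has costs $(a,b)$. Any path minimizing $f_1/a+g_1/b$ has value at most 2 for this function. By the arithmetic–geometric mean inequality, its product is at most $ab$. Hence the list contains an optimal path. □

### 5.2. OTHER FUNCTIONS OF TWO COSTS

The reduction uses only the curvature of a level curve of the objective.

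**THEOREM 5.2.** *Let $\varphi$ be a fixed function on the positive quadrant that is three times continuously differentiable near a positive rational point $y^0$. Suppose that there are rational vectors $y^1,y^2$ with*

$$\nabla\varphi(y^0)\cdot y^1=0,\qquad \rho:=\nabla\varphi(y^0)\cdot y^2=-\tfrac12\,y^1\cdot\nabla^2\varphi(y^0)y^1>0.$$

*Under ETH there is $\delta>0$ such that a path minimizing $\varphi$ of its two total costs cannot be found in time $n^{\delta\log n}$ times a polynomial in the input length. This holds even in planar acyclic networks with positive rational costs.*

*Proof.* Use the network of Section 3 with $p=1$. Enlarge $U$, if necessary, beyond a constant depending on $\varphi$. Put $\epsilon=U^{-5}$ and give the arc $e$ the cost vector

$$\ell(e)y^0+\epsilon\,\xi_1(e)y^1+\epsilon^2\eta_1(e)y^2.$$

Both components are positive, because $\ell(e)\ge1/U$. By Taylor's formula, the value of a path $x$ is

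$$\varphi(y^0)+\rho\epsilon^2\big(\Phi(x)+O(U^{-2})\big).$$

By Lemma 3.2, an optimal path has $\Phi(x)<2/U$ exactly when $H$ has a full clique. The proof of Theorem 3.4 now applies. □

Let $\mu$ and $v$ be the mean and variance of the length of a path with independent arc lengths. For a fixed rational $c>0$, the mean–standard deviation objective $\mu+c\sqrt v$ satisfies the hypotheses with

$$y^0=(1,1),\qquad y^1=(-c,2),\qquad y^2=(0,1).$$

This is also the robust shortest path objective for axis-parallel ellipsoidal uncertainty [2].

If the lengths are normal, maximizing the probability of arrival by the deadline 2 amounts to minimizing $(\mu-2)/\sqrt v$. The same vectors apply with $c=1$, and all paths in the reduction have mean below the deadline. Thus, under ETH, the $n^{O(\log n)}$ algorithm of Nikolova, Kelner, Brand and Mitzenmacher [17] is optimal up to the constant in the exponent.

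### 5.3. ASSIGNMENTS

Finally, give every node other than $t$ a left copy and every node other than $s$ a right copy. For each arc $(u,v)$, join the left copy of $u$ to the right copy of $v$, keeping its costs. Join the two copies of each inner node by an edge of zero costs.

Since the network is acyclic, the perfect matchings of this bipartite graph correspond to the $s$–$t$ paths, with the same costs. Hence, under ETH, minimizing a product of two nonnegative linear costs over bipartite perfect matchings also requires time $n^{\Omega(\log n)}$. We do not prove a corresponding upper bound for that problem.
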